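\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{Exact worst-case convergence factors of the inexact Newton method with feasible inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case local convergence factor of the inexact Newton method with feasible inexact projections at a regular solution. The factor is a function of the forcing term $\eta$, the projection tolerance $\theta$ and a condition number $\kappa$. The worst case is taken over all dimensions, closed convex sets and admissible steps. We obtain one formula for smooth equations and two for semismooth equations, according to how $\kappa$ is measured, and match each by examples in $\R^4$. For smooth equations and $0\le\theta<1$, the method converges locally if $\eta(\kappa+\kappa^{-1})\sqrt{1+8\theta}<2(1-\theta)$, and it can cycle if $\eta\kappa\sqrt{1+8\theta}\ge2(1-\theta)$. For $0<\theta\le1/6$ and large $\kappa$, this threshold is attained up to a factor $1+O(\kappa^{-2})$ by GMRES combined with the conditional gradient procedure, on a linear equation constrained to an arbitrarily small pentagon.
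\end{abstract}

\section{Introduction}\label{sec:intro}
Reformulations of complementarity problems and variational inequalities often lead to a constrained equation
\begin{equation}\label{eq:prob}
x\in C,\qquad f(x)=0,
\end{equation}
in which $f$ is locally Lipschitz continuous and $C\subset\R^n$ is closed and convex. De Oliveira and Ferreira \cite{OF} proposed the \emph{inexact Newton-InexP method} for this problem. Each iteration solves the Newton equation up to a relative residual $\eta$ and returns to $C$ by a feasible inexact projection with relative tolerance $\theta$. Their analysis at a regular solution gives the asymptotic contraction factor
\begin{equation}\label{eq:old}
q+\sqrt{2\theta}\,(1+q),\qquad q=\eta\kappa,
\end{equation}
for both smooth and semismooth equations, where $\kappa$ is a condition number. They note the resulting trade-off between the two tolerances.

For smooth equations and projections computed by the conditional gradient method, estimates of the form \eqref{eq:old} appear earlier in \cite{GM,GO}. The general notion of feasible inexact projection comes from \cite{OFS}. The sharpest later estimate that we know of is \cite[Proposition~1]{GGO}, which allows $\sqrt{2\theta}$ to be replaced by $\sqrt\theta$ in \eqref{eq:old}. Without constraints, every $\eta<1$ is admissible for smooth equations \cite{DES}, and every sufficiently small $\eta$ is admissible for semismooth equations \cite{MQ}. These results do not identify the admissible pairs $(\theta,\eta)$ for \eqref{eq:prob}.

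Our aim is to find the function that should stand in place of \eqref{eq:old}. We consider three nested classes: semismooth equations with $\kappa$ measured as in \cite{OF}, semismooth equations with $\kappa$ measured by the Lipschitz modulus, and smooth equations. For each class we give an explicit number $\rho_*(\theta,\eta,\kappa)$ with two properties (Theorems~\ref{th:ss} and~\ref{th:sm}). If $\rho_*<\rho<1$, the method converges locally with factor $\rho$ on every problem of the class. If $0<\rho<\rho_*$, some problem of the class has runs, starting arbitrarily near the solution, whose error is multiplied by exactly $\rho$ in every iteration.

It follows that \eqref{eq:old} is optimal for semismooth equations when $\theta=0$, and that neither it nor its refinement is optimal when $\theta>0$. Smooth equations admit larger tolerances, including some for which the Euclidean error need not decrease monotonically. For $0\le\theta<1$ their critical forcing term is
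\begin{equation}\label{eq:crit}
\frac{2(1-\theta)}{\kappa\sqrt{1+8\theta}}\,\bigl(1+O(\kappa^{-2})\bigr).
\end{equation}
The general examples use the freedom that the method leaves to its inner solvers. For $0<\theta\le1/6$, a range containing the value $\theta=0.1$ used in the experiments of \cite{OF}, we show that standard inner solvers also cycle at the threshold \eqref{eq:crit} when $\kappa$ is large. In that example the constraint set shrinks with the cycle.

From the technical viewpoint, the upper bounds come from testing the projection inequality at a suitable point between the solution and the current iterate. The lower bounds come from iterates that alternate between two rays. In the smooth case we link the two by duality between quadratic Lyapunov functions and worst-case instances. This principle is borrowed from performance estimation and integral quadratic constraints \cite{DT,LRP}.

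Section~\ref{sec:not} fixes the notation and the three classes. Section~\ref{sec:main} recalls the method and proves the two main theorems. Section~\ref{sec:spec} treats the threshold \eqref{eq:crit} and the standard inner solvers. Section~\ref{sec:num} compares the thresholds numerically, and Section~\ref{sec:conc} lists what remains open.

\section{Notations and definitions}\label{sec:not}
Throughout, $n\ge2$, the norm is Euclidean, $B_\delta(x)$ is an open ball, and
$$\theta\ge0,\qquad 0<\eta<1,\qquad \kappa>1.$$
A \emph{problem} consists of a locally Lipschitz function $f:\Omega\to\R^n$ on an open set $\Omega\subset\R^n$, a closed convex set $C\subset\Omega$, and a solution $\bar x$ of \eqref{eq:prob}. The Clarke generalized Jacobian $\partial f(x)$ is the convex hull of the limits of Jacobians at points tending to $x$; see \cite{Clarke}.

\begin{definition}
The function $f$ is \emph{regular} at $\bar x$ if $\partial f(\bar x)$ contains no singular matrix. It is \emph{semismooth} at $\bar x$ if it is directionally differentiable and
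$$\sup_{V\in\partial f(x)}\|f(x)-f(\bar x)-V(x-\bar x)\|=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x.$$
\end{definition}

For a problem that is regular at $\bar x$, put
$$\lambda=\max_{V\in\partial f(\bar x)}\|V^{-1}\|,\qquad L=\max_{V\in\partial f(\bar x)}\|V\|,\qquad \Gamma=\limsup_{x\to\bar x}\frac{\|f(x)\|}{\|x-\bar x\|}.$$
Then $\Gamma\le L$. Since $\partial f$ is upper semicontinuous \cite[Proposition~2.6.2]{Clarke}, all $V\in\partial f(x)$ are nonsingular for $x$ near $\bar x$, and, uniformly in $V$,
\begin{equation}\label{eq:usc}
\|V^{-1}\|\le\lambda+o(1),\qquad \|V\|\le L+o(1)\qquad\text{as }x\to\bar x.
\end{equation}
If $f$ is also semismooth at $\bar x$, it follows that $\bar x$ is an isolated zero.

\begin{definition}
The class $\cP_\Gamma(\kappa)$ consists of the problems that are regular and semismooth at $\bar x$ and satisfy $\lambda\Gamma\le\kappa$. The subclass $\cP_L(\kappa)$ is defined by $\lambda L\le\kappa$. The subclass $\cP_\sm(\kappa)\subset\cP_L(\kappa)$ consists of the problems with $f$ continuously differentiable.
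\end{definition}

\begin{remark}
The class $\cP_\Gamma(\kappa)$ corresponds to the hypotheses of \cite[Theorem~5]{OF}. For smooth $f$, both $\lambda\Gamma$ and $\lambda L$ equal the condition number of $f'(\bar x)$.
\end{remark}

\section{Exact factors of the inexact Newton-InexP method}\label{sec:main}
We first recall the method. For $x\in C$ and $y\in\R^n$, the set of feasible inexact projections is
$$P_C(y,x,\theta)=\{w\in C:\ \ip{y-w}{z-w}\le\theta\|y-x\|^2\ \text{ for all }z\in C\}.$$

\begin{algorithm}[Inexact Newton-InexP method \cite{OF}]\label{alg}\mbox{}
\begin{description}
\item[Step 0.] Take $x_0\in C$ and put $k=0$.
\item[Step 1.] Stop if $f(x_k)=0$. Otherwise pick $V_k\in\partial f(x_k)$ and $y_k$ with
\begin{equation}\label{eq:res}
\|f(x_k)+V_k(y_k-x_k)\|\le\eta\|f(x_k)\|.
\end{equation}
\item[Step 2.] Put $x_{k+1}=y_k$ if $y_k\in C$. Otherwise pick $x_{k+1}\in P_C(y_k,x_k,\theta)$.
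\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

A \emph{run} is any sequence that Algorithm~\ref{alg} can generate. This includes the sequences generated with variable tolerances $\theta_k\le\theta$ and $\eta_k\le\eta$. In both cases of Step~2 we have $x_{k+1}\in P_C(y_k,x_k,\theta)$.

\begin{definition}
Let $\rho>0$. A problem with $\bar x=0$ \emph{has a $\rho$-orbit} if there are $x\neq0$ and a symmetric orthogonal matrix $S$ such that $x_k=\delta\rho^kS^kx$, $k\ge0$, is a run for every $\delta>0$.
\end{definition}

A $\rho$-orbit excludes every local convergence factor below $\rho$, in every norm. A $1$-orbit excludes local convergence. The next lemma supplies the projection steps of all our orbits.

\begin{lemma}\label{lem:orbit}
Let $S$ be symmetric and orthogonal, $\rho>0$, $w=\rho Sx$, and let $K$ be the convex cone generated by $x$ and $w$. Suppose that
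\begin{equation}\label{eq:star}
\ip{w-y}{x}\ge0,\qquad 0\le\ip{w-y}{w}\le\theta\|y-x\|^2.
\end{equation}
Then, for $\delta>0$, the points $x_k=\delta\rho^kS^kx$ and $y_k=\delta\rho^kS^ky$ satisfy $x_{k+1}\in P_K(y_k,x_k,\theta)$ for all $k$.
\end{lemma}
\begin{proof}
For $z\in K$ we have $\ip{w-y}{z}\ge0$. Hence $\ip{y-w}{z-w}\le\ip{w-y}{w}\le\theta\|y-x\|^2$, so $w\in P_K(y,x,\theta)$. Now apply the similarity $\delta\rho^kS^k$, which maps $K$ onto itself.
\end{proof}

Our first estimate replaces \cite[Lemma~1]{OF}. For $s,t\ge0$ define
\begin{equation}\label{eq:psi}
\Delta=\theta\bigl[(1+s)^2+t^2\bigr],\qquad h=\frac{t+\sqrt{t^2+4\Delta}}2,\qquad \Psi_\theta(s,t)=\sqrt{s^2+h^2}.
\end{equation}
Thus $h\ge t$ and $h(h-t)=\Delta$, and $\Psi_\theta$ is nondecreasing in $s$ and $t$.

\begin{lemma}\label{lem:proj}
Let $x,\nu$ be orthonormal, $y=-sx+t\nu$ with $t\ge0$, and suppose that $0,x\in C$ and $w\in P_C(y,x,\theta)$. If $0\le s\le1$, then $\|w\|\le\Psi_\theta(s,t)$. If $s\le0$, then $\|w\|\le\Psi_\theta(0,\|y\|)$.
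\end{lemma}
\begin{proof}
For $\alpha\in[0,1]$ we have $\alpha x\in C$. Therefore $w$ belongs to
$$D_\alpha=\{u:\ \ip{u-y}{u-\alpha x}\le\theta\|y-x\|^2\},$$
which is a closed ball with center $(y+\alpha x)/2$. Taking $\alpha=0$ gives
$$2\|w\|\le\|y\|+\sqrt{\|y\|^2+4\theta\|y-x\|^2}.$$
This proves the lemma when $\theta=0$. It also proves it when $s\le0$, because then $\|y-x\|^2\le1+\|y\|^2$.

Now let $\theta>0$ and $0\le s\le1$, so that $h>0$. Put $w^*=-sx+h\nu$ and $\alpha=s(1-t/h)\in[0,1]$. The center of $D_\alpha$ is $m=\frac t{2h}w^*$. The point $w^*$ lies on the boundary of $D_\alpha$, since $\ip{w^*-y}{w^*-\alpha x}=(h-t)h=\Delta$. Hence
$$\|w\|\le\|m\|+\|w^*-m\|=\|w^*\|=\Psi_\theta(s,t).\qedhere$$
\end{proof}

The next lemma, a variant of Wielandt's inequality \cite{HJ}, locates the points allowed by the residual test.

\begin{lemma}\label{lem:wiel}
Let $x,\nu$ be orthonormal and $y=-sx+t\nu$ with $t\ge0$. If $\|Vy\|\le\eta\|Vx\|$ for a nonsingular $V$ of condition number at most $\kappa$, then
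\begin{equation}\label{eq:wiel}
s^2+t^2\le\eta^2+\eta(\kappa-\kappa^{-1})t.
\end{equation}
Conversely, if \eqref{eq:wiel} holds, there is $a\in\operatorname{span}\{x,\nu\}$ with $1+\|a\|^2=\kappa^2$ and
\begin{equation}\label{eq:a}
\|y\|^2+\ip ay^2\le\eta^2\bigl(1+\ip ax^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
On $\operatorname{span}\{x,\nu\}$, the matrix $yy^T-\eta^2xx^T$ has trace $s^2+t^2-\eta^2$ and determinant $-\eta^2t^2$. It therefore equals $m_+^2u_+u_+^T-m_-^2u_-u_-^T$ with $u_\pm$ orthonormal, $m_\pm\ge0$ and $m_+m_-=\eta t$. Inequality \eqref{eq:wiel} reads $(m_+-\kappa m_-)(m_++\kappa^{-1}m_-)\le0$, which is equivalent to $m_+\le\kappa m_-$. The first assertion follows from
$$\|Vy\|^2-\eta^2\|Vx\|^2=m_+^2\|Vu_+\|^2-m_-^2\|Vu_-\|^2.$$
For the second, take $a=\sqrt{\kappa^2-1}\,u_-$. The left side of \eqref{eq:a} minus its right side is then $m_+^2-\kappa^2m_-^2\le0$.
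\end{proof}

For a nonsmooth lower bound we must place unfavorable Jacobians on two rays while controlling the inverses of all their convex combinations. We achieve this by keeping every Jacobian close to the identity plus a skew-symmetric matrix.

\begin{lemma}\label{lem:real}
Let $\Pi=\R^2\times\{0\}\subset\R^4$, let $x,x'\in\Pi$ be distinct unit vectors, and let $S$ be the direct sum of two copies of the reflection of $\R^2$ that exchanges them. Let $a\in\Pi$ and $\epsilon>0$. There is a Lipschitz, positively homogeneous, strongly monotone $f:\R^4\to\R^4$ such that:
\begin{itemize}
\item[(i)] $f$ is $C^\infty$ off the origin, regular and semismooth at $\bar x=0$, and $f(Su)=Sf(u)$ for all $u$;
\item[(ii)] $\lambda\le1+\epsilon$, \ $\Gamma\le\sqrt{1+\ip ax^2}+\epsilon$, \ and \ $L\le\sqrt{1+\|a\|^2}+\epsilon$;
\item[(iii)] $f(x)=f'(x)x$, and $\|f'(x)u\|^2=\|u\|^2+\ip au^2$ for all $u\in\Pi$.
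\end{itemize}
\end{lemma}
\begin{proof}
Define $J(u,u')=(-u',u)$ on $\R^2\times\R^2$. The matrix $J$ is skew-symmetric and orthogonal, commutes with $S$, and maps $\Pi$ onto $\Pi^\perp$. Put
$$W_0=I+\ip axJ,\qquad W_1=I+(Jx)a^T-a(Jx)^T,\qquad N=W_1-W_0.$$
For $u\in\Pi$ we have $W_1u=u+\ip auJx$. In particular $Nx=0$. Moreover, $\|W_0\|^2=1+\ip ax^2$ and $\|W_1\|^2=1+\|a\|^2$. Thus every matrix in $T=\operatorname{conv}\{W_0,W_1,SW_1S\}$ has symmetric part $I$ and norm at most $\sqrt{1+\|a\|^2}$.

We join these matrices by a standard logarithmic cutoff. Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\gamma>0$ and $u\ne0$, set
$$d(u)=\Bigl\|\frac u{\|u\|}-x\Bigr\|,\qquad \chi(u)=\psi(\gamma\log d(u)),\qquad g(u)=\chi(u)Nu,$$
with $\chi(u)=1$ if $d(u)=0$, and $g(0)=0$. Then $g$ is positively homogeneous and smooth off the origin. Since $Nx=0$, we have $\|Nu\|\le\|N\|d(u)\|u\|$. Also $d(u)\|u\|\,\|\nabla\chi(u)\|\le\gamma\|\psi'\|_\infty$. Consequently
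$$\|g(u)\|\le e^{-1/\gamma}\|N\|\,\|u\|,\qquad \|g'(u)-\chi(u)N\|\le\gamma\|\psi'\|_\infty\|N\|.$$

Let $f(u)=W_0u+g(u)+Sg(Su)$, so that $f(Su)=Sf(u)$. For small $\gamma$ the supports of the last two terms meet only at the origin. Hence $f(u)=W_1u$ near $x$, which gives (iii). Furthermore, $f'(u)$ is within $O(\gamma)$ of $T$, uniformly in $u\ne0$. As $T$ is convex, the same holds for all elements of $\partial f(0)$. For small $\gamma$ this gives Lipschitz continuity, strong monotonicity, regularity and the bounds on $\lambda$ and $L$. The bound on $\Gamma$ follows from the estimate of $\|g(u)\|$. Finally, homogeneity gives directional differentiability at $0$ and the identity $f(u)=f'(u)u$ for $u\neq0$. Thus $f$ is semismooth at $0$.
\end{proof}

We can now state the first main result. Define
\begin{align*}
Y_\Gamma(\eta,\kappa)&=\{(s,t)\in\R^2_+:\ s^2+t^2\le\eta^2\kappa^2\},\\
Y_L(\eta,\kappa)&=\{(s,t)\in\R^2_+:\ s^2+t^2\le\eta^2+\eta(\kappa-\kappa^{-1})t\},
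\end{align*}
and, for $*\in\{\Gamma,L\}$,
\begin{equation}\label{eq:rhoss}
\rho_*(\theta,\eta,\kappa)=\max\{\Psi_\theta(s,t):\ (s,t)\in Y_*(\eta,\kappa)\}.
\end{equation}
In polar coordinates, each set is described by an upper bound on the radius that is positive and continuous in the angle, $\eta$ and $\kappa$. Hence \eqref{eq:rhoss} reduces to a maximum over one angle, and $\rho_*$ is continuous.

\begin{theorem}\label{th:ss}
Let $*\in\{\Gamma,L\}$ and $\rho_*=\rho_*(\theta,\eta,\kappa)$.
\begin{itemize}
\item[(a)] Suppose that $\rho_*<\rho<1$. For each problem in $\cP_*(\kappa)$ there is $\delta>0$, independent of $C$, such that Algorithm~\ref{alg} is well defined from every $x_0\in C\cap B_\delta(\bar x)$, and each such run satisfies $\|x_{k+1}-\bar x\|\le\rho\|x_k-\bar x\|$ for all $k$.
\item[(b)] Suppose that $0<\rho<\rho_*$. Then some problem in $\cP_*(\kappa)$ has a $\rho$-orbit. One can take $n=4$, $C$ a planar cone, and $f$ strongly monotone and $C^\infty$ away from $\bar x$.
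\end{itemize}
\end{theorem}
\begin{proof}
(a) Assume that $\bar x=0$. Choose $\eta'\in(\eta,1)$ and $\kappa'>\kappa$ with $\rho_*(\theta,\eta',\kappa')\le\rho$. Let $x=x_k\neq0$ be near $0$. Then $V=V_k$ is nonsingular, so Step~1 can be carried out. For $y=y_k$ we have
$$Vy=[f(x)+V(y-x)]+[Vx-f(x)].$$
By \eqref{eq:res} and semismoothness,
\begin{equation}\label{eq:Vy}
\|Vy\|\le\eta\|f(x)\|+o(\|x\|)=\eta\|Vx\|+o(\|x\|).
\end{equation}
Now use \eqref{eq:usc}. In a sufficiently small ball, independent of $C$, we obtain $\|y\|\le\eta'\kappa'\|x\|$ if $*=\Gamma$. If $*=L$, we obtain $\|Vy\|\le\eta'\|Vx\|$, and $V$ has condition number at most $\kappa'$.

Divide $x$, $y$, $x_{k+1}$ and $C$ by $\|x\|$, and write $y=-sx+t\nu$ as in Lemma~\ref{lem:proj}. In both cases $(|s|,t)\in Y_*(\eta',\kappa')$, where we use Lemma~\ref{lem:wiel} if $*=L$. In particular $|s|\le\Psi_\theta(|s|,t)<1$. Since $\|y\|\ge t$, also $(0,\|y\|)\in Y_*(\eta',\kappa')$. Lemma~\ref{lem:proj} gives $\|x_{k+1}\|\le\rho\|x_k\|$, and (a) follows by induction.

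(b) By continuity there are $\kappa'\in(1,\kappa)$ and $(s_0,t_0)\in Y_*(\eta,\kappa')$ with $s_0,t_0>0$ and $\Psi_\theta(s_0,t_0)>\rho$. The function $\gamma\mapsto\Psi_{\gamma\theta}(\gamma s_0,\gamma t_0)$ is continuous on $[0,1]$ and vanishes at $0$. Hence there are $\theta'\in[0,\theta]$ and $(s,t)\in Y_*(\eta,\kappa')$ with $s,t>0$ and $\Psi_{\theta'}(s,t)=\rho$. Let $h$ be given by \eqref{eq:psi} for $\theta'$, and put
\begin{equation}\label{eq:xyw}
x=e_1,\qquad y=-se_1+te_2,\qquad w=-se_1+he_2.
\end{equation}
Then $\|w\|=\rho$, $\ip{w-y}x=0$ and $\ip{w-y}w=\theta'\|y-x\|^2$. Thus \eqref{eq:star} holds.

If $*=\Gamma$, choose $a\in\Pi$ with $\ip ay=0$ and $1+\ip ax^2=\kappa'^2$, which is possible because $t>0$. If $*=L$, take $a$ from Lemma~\ref{lem:wiel} with $\kappa'$ in place of $\kappa$. In either case \eqref{eq:a} holds. Apply Lemma~\ref{lem:real} with $x'=w/\rho$ and with $\epsilon$ so small that $(1+\epsilon)(\kappa'+\epsilon)\le\kappa$. Let $C$ be the cone generated by $x$ and $w$. The resulting problem belongs to $\cP_*(\kappa)$.

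By Lemma~\ref{lem:real}(iii) and \eqref{eq:a},
$$\|f(x)+f'(x)(y-x)\|=\|f'(x)y\|\le\eta\|f(x)\|.$$
Since $f$ is homogeneous and commutes with $S$, the points $x_k,y_k$ of Lemma~\ref{lem:orbit} satisfy \eqref{eq:res}. It remains to check Step~2. We have $y=\frac thw-s(1-\frac th)x$. If $h=t$, then $y_k=x_{k+1}\in C$. If $h>t$, then $y_k\notin C$, and Lemma~\ref{lem:orbit} shows that $x_{k+1}$ is admissible.
\end{proof}

\begin{remark}
For $\theta=0$ we get $\rho_\Gamma=\rho_L=\eta\kappa$. In this case $w=y$ in \eqref{eq:xyw}, so the example also works with $C=\R^4$. The constant $1$ in the condition $\eta\lambda\Gamma<1$ therefore cannot be increased, even without constraints.

For $\theta>0$ and $q=\eta\kappa$, the inequality $h\le t+\sqrt\Delta$ gives, on $Y_\Gamma$,
$$\Psi_\theta(s,t)\le\sqrt{s^2+t^2}+\sqrt\Delta\le q+\sqrt\theta\,(1+q).$$
The second inequality is strict unless $(s,t)=(q,0)$, and there the first is strict. Thus $\rho_\Gamma$ is strictly smaller than the factors obtained from \cite{OF} and \cite{GGO}.
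\end{remark}

\begin{remark}\label{rem:onestep}
Take the data \eqref{eq:xyw} for $*=L$ and the linear map $f(u)=(I+aa^T)^{1/2}u$ on $\R^2$. By \eqref{eq:a}, the step from $x$ to $w$ is admissible. Hence no bound on the Euclidean error of a single step can have a factor below $\rho_L$, even for smooth equations.
\end{remark}

We turn to smooth equations, where Remark~\ref{rem:onestep} shows that further progress needs another norm. For $\alpha,b\ge0$ define
\begin{gather*}
c=b-\theta,\qquad E_2=4c-1,\qquad E_1=\alpha+2\theta-2c\alpha,\\
E_0=(\alpha+2\theta)^2+4c(\theta+b\eta^2).
\end{gather*}
For $b>\theta+1/4$ let $r(\alpha,b)=\bigl(|E_1|+\sqrt{E_1^2+E_0E_2}\bigr)/E_2$, and put
\begin{equation}\label{eq:rhosm}
\rho_\sm(\theta,\eta,\kappa)=\inf_{\alpha\ge0,\ b>\theta+1/4}\ \max\{r(\alpha,b),\ r(\alpha,\kappa^2b)\}.
\end{equation}
These quantities arise from the following quadratic form in three real variables:
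$$Q_{\alpha,b}(x,y,w)=(w-y)(w-\alpha x)-\theta(y-x)^2+b(y^2-\eta^2x^2).$$

\begin{lemma}\label{lem:scalar}
Let $\alpha,b\ge0$ and $\rho>0$. The following are equivalent:
\begin{itemize}
\item[(i)] $Q_{\alpha,b}(1,y,\rho)>0$ and $Q_{\alpha,b}(1,y,-\rho)>0$ for all $y\in\R$;
\item[(ii)] $b>\theta+1/4$ and $r(\alpha,b)<\rho$.
\end{itemize}
If they hold, there is $m>0$ such that $Q_{\alpha,b}(x,y,w)\ge m(w^2-\rho^2x^2)$ on $\R^3$.
\end{lemma}
\begin{proof}
Expanding gives
$$Q_{\alpha,b}=cy^2-[w-(\alpha+2\theta)x]y+w^2-\alpha wx-(\theta+b\eta^2)x^2.$$
Condition (i) forces $c\ge0$. It also excludes $c=0$, because the coefficient of $y$ cannot vanish for both $w=\rho$ and $w=-\rho$. So $c>0$ under either condition, and $E_0\ge0$. Completing the square,
$$4cQ_{\alpha,b}=[2cy-w+(\alpha+2\theta)x]^2+E_2w^2+2E_1wx-E_0x^2.$$
Hence (i) is equivalent to
\begin{equation}\label{eq:E}
E_2\rho^2-2|E_1|\rho-E_0>0.
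\end{equation}
This holds exactly when $E_2>0$ and $\rho$ exceeds the larger root, which is (ii).

Finally, $2|wx|\le w^2/\rho+\rho x^2$ gives
$$4cQ_{\alpha,b}\ge(E_2-|E_1|/\rho)w^2-(E_0+|E_1|\rho)x^2.$$
By \eqref{eq:E}, the number $m=(E_2-|E_1|/\rho)/(4c)$ is positive and has the required property.
\end{proof}

\begin{theorem}\label{th:sm}
Let $\rho_\sm=\rho_\sm(\theta,\eta,\kappa)$.
\begin{itemize}
\item[(a)] Suppose that $\rho_\sm<\rho<1$. For each problem in $\cP_\sm(\kappa)$ there are a norm $\|\cdot\|_\circ$ and $\delta>0$, both independent of $C$, such that Algorithm~\ref{alg} is well defined from every $x_0\in C\cap B_\delta(\bar x)$, and each such run satisfies $\|x_{k+1}-\bar x\|_\circ\le\rho\|x_k-\bar x\|_\circ$ for all $k$.
\item[(b)] Suppose that $0<\rho\le\rho_\sm$. Then some problem in $\cP_\sm(\kappa)$ has a $\rho$-orbit. One can take $n=4$, $f$ quadratic, and $C$ a cone generated by two vectors.
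\end{itemize}
In particular, the method converges locally on all of $\cP_\sm(\kappa)$ if and only if $\rho_\sm<1$.
\end{theorem}
\begin{proof}
(a) Assume that $\bar x=0$ and put $A=f'(0)$. Multiplying $f$ by a positive constant does not change the runs. We may therefore assume that the singular values $\sigma_i$ of $A$ lie in $[1,\kappa]$. We use orthonormal coordinates in which $A^TA$ is diagonal.

Choose $\alpha,b$ with $r(\alpha,b)<\rho$ and $r(\alpha,\kappa^2b)<\rho$. These inequalities persist when $\eta$ is replaced by a slightly larger $\eta'$. In the rest of part (a), $Q$ is formed with $\eta'$. Condition (i) of Lemma~\ref{lem:scalar} holds at $b$ and at $\kappa^2b$. Since $Q$ is affine in this parameter, it holds at each $\sigma_i^2b$. Let $m_i>0$ be the corresponding constants, and define $\|u\|_\circ^2=\sum_im_iu_i^2$. Also $0<Q_{\alpha,b}(1,0,\rho)\le\rho(\rho-\alpha)$, so $\alpha<1$.

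Let $x=x_k$ be near $0$, $y=y_k$ and $w=x_{k+1}$. By \eqref{eq:Vy} and the continuity of $f'$, we have $\|y\|=O(\|x\|)$ and $\|Ay\|\le\eta\|Ax\|+o(\|x\|)\le\eta'\|Ax\|$. Since $\alpha x\in C$, summing over the coordinates gives
\begin{align*}
\|w\|_\circ^2-\rho^2\|x\|_\circ^2&\le\sum_iQ_{\alpha,\sigma_i^2b}(x^{(i)},y^{(i)},w^{(i)})\\
&=\ip{y-w}{\alpha x-w}-\theta\|y-x\|^2+b\bigl(\|Ay\|^2-\eta'^2\|Ax\|^2\bigr)\le0.
\end{align*}
Small balls of the norm $\|\cdot\|_\circ$ are therefore invariant, and (a) follows.

(b) Let $\mathcal G\subset\R^3$ be the compact set of all vectors
$$\bigl((w-y)w-\theta(y-x)^2,\ \ -(w-y)x,\ \ \sigma^2(y^2-\eta^2x^2)\bigr),$$
where $x,y$ are real, $x^2+y^2=1$, $w=\pm\rho x$ and $\sigma\in\{1,\kappa\}$. We claim that $\operatorname{conv}\mathcal G$ meets the nonpositive orthant. Otherwise, strict separation gives a nonnegative vector whose inner product with every point of $\mathcal G$ is positive. By compactness we can increase its first entry slightly, and then normalize it to $(1,\alpha,b)$. By homogeneity, condition (i) of Lemma~\ref{lem:scalar} holds at $b$ and at $\kappa^2b$. This yields $\rho_\sm<\rho$, a contradiction.

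Moving from a common point in the direction $(-1,-1,-1)$, we find a nonpositive point on the boundary of $\operatorname{conv}\mathcal G$. By Carath\'eodory's theorem in a supporting plane, it is a convex combination of three points of $\mathcal G$. Multiply the three pairs $(x,y)$ by the square roots of their weights and collect them as coordinates. We obtain $x,y\in\R^3$, not both zero, a diagonal matrix $S$ with entries $\pm1$, and a diagonal matrix $A$ with entries in $\{1,\kappa\}$, such that $w=\rho Sx$ satisfies
$$\ip{w-y}w\le\theta\|y-x\|^2,\qquad\ip{w-y}x\ge0,\qquad\|Ay\|\le\eta\|Ax\|.$$
The last inequality shows that $x\ne0$, and we rescale so that $\|x\|=1$.

If $\ip{w-y}w\ge0$, then \eqref{eq:star} holds. Otherwise $\ip{Sy}x>\rho$. In that case replace $y$ by $\rho Sy/\ip{Sy}x$, and then replace $S$ by $I$ and $w$ by $\rho x$. This does not increase $\|Ay\|$, and both inner products in \eqref{eq:star} become zero. So we may assume \eqref{eq:star}.

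Let $K$, $x_k$ and $y_k$ be as in Lemma~\ref{lem:orbit}. We add one coordinate to ensure that Step~2 calls the projection. On $\R^3\times\R$, let
$$f(u,\xi)=(Au,\ \xi+\|u\|^2),\qquad C=K\times\{0\}.$$
This problem belongs to $\cP_\sm(\kappa)$. Choose $\zeta\in\{0,\eta\}$ such that $\tau=1-2\ip xy+\zeta\ne0$. Put $\hat x_k=(x_k,0)$ and $\hat y_k=(y_k,\tau\|x_k\|^2)\notin C$. Then
$$f(\hat x_k)=(Ax_k,\|x_k\|^2),\qquad f(\hat x_k)+f'(\hat x_k)(\hat y_k-\hat x_k)=(Ay_k,\zeta\|x_k\|^2).$$
Since $A$ commutes with $S$, \eqref{eq:res} holds. The added coordinate leaves the left side of the projection inequality unchanged and does not decrease its right side. Hence $\hat x_{k+1}\in P_C(\hat y_k,\hat x_k,\theta)$, and the problem has a $\rho$-orbit.

The last assertion follows from (a) and from (b) with $\rho=1$.
\end{proof}

\section{Special cases}\label{sec:spec}
We first derive a closed form from Theorem~\ref{th:sm}. We then restrict the inner solvers to standard ones.

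\subsection{Under a closed-form condition on the tolerances}
The two bounds in the next theorem differ by the factor $1+\kappa^{-2}$. This establishes \eqref{eq:crit}, uniformly in $\theta$.

\begin{theorem}\label{th:closed}
Let $0\le\theta<1$.
\begin{itemize}
\item[(a)] If $\displaystyle\eta<\frac{2(1-\theta)}{(\kappa+\kappa^{-1})\sqrt{1+8\theta}}$, then $\rho_\sm<1$.
\item[(b)] If $\displaystyle\eta\ge\frac{2(1-\theta)}{\kappa\sqrt{1+8\theta}}$, then a linear problem in $\cP_\sm(\kappa)$ with $n=3$ has a $1$-orbit.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For $\alpha=0$, a direct computation gives
$$E_2-2|E_1|-E_0=4b\Bigl[1-\theta+\theta\eta^2-\eta^2b-\frac{1+8\theta}{4b}\Bigr].$$
Let $b_0=\sqrt{1+8\theta}/(2\eta\kappa)$. For both $b=b_0$ and $b=\kappa^2b_0$,
$$\eta^2b+\frac{1+8\theta}{4b}=\frac\eta2(\kappa+\kappa^{-1})\sqrt{1+8\theta}<1-\theta.$$
Thus $b>2\theta+1/4$, and \eqref{eq:E} holds with $\rho=1$. Hence $r(0,b)<1$ for both values.

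(b) Let $A=\operatorname{diag}(1,\kappa,\kappa)$, $S=\operatorname{diag}(-1,-1,1)$, and
\begin{equation}\label{eq:ex}
x=(1+2\theta,\,u,\,v),\qquad y=(-2(1-\theta),\,0,\,0),\qquad w=Sx,
\end{equation}
where $u=\sqrt{(1-\theta)(1+4\theta)}$ and $v=\sqrt{\theta(5+4\theta)}$. Then $u^2+v^2=1+8\theta$ and $w-y=(1-4\theta,-u,v)$. It follows that
\begin{equation}\label{eq:tight}
\ip{w-y}x=0,\qquad\ip{w-y}w=\theta\|y-x\|^2,
\end{equation}
where both sides of the second equation equal $\theta(10+8\theta)$. Moreover,
$$\|Ay\|=2(1-\theta)\le\eta\kappa\sqrt{1+8\theta}\le\eta\|Ax\|.$$
Since $u>0$, the point $y$ is not in the span of $x$ and $w$. Lemma~\ref{lem:orbit} now gives a $1$-orbit for $f(z)=Az$ and $C=K$.
\end{proof}

\subsection{Under the conditional gradient procedure and GMRES}
For compact $C$, the CondG procedure of \cite{GM,GO} computes a point of $P_C(y,x,\theta)$ as follows. It starts at $z=x$ and finds $u\in C$ maximizing the \emph{score} $\ip{y-z}{u-z}$. If the maximum is at most $\theta\|y-x\|^2$, it returns $z$. Otherwise it replaces $z$ by the point of the segment $[z,u]$ nearest to $y$ and repeats. The next lemma shows that this procedure can produce our extremal steps.

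\begin{lemma}\label{lem:pent}
Let $S$ be symmetric and orthogonal and $w=Sx$. Suppose that \eqref{eq:tight} holds and that
\begin{equation}\label{eq:obtuse}
0<\theta\|y-x\|^2<-\ip xw.
\end{equation}
Then there is a pentagon $C=SC$, with $0,x,w$ among its vertices and $y\notin C$, such that CondG returns $w$ for the input $(y,x)$ and returns $x$ for the input $(Sy,w)$. Every maximizer toward which it moves is unique.
\end{lemma}
\begin{proof}
Scale so that $\|x\|=1$. Put $\varepsilon=\theta\|y-x\|^2$, $s=-\ip xw$ and $\beta=1+s-\varepsilon$. By \eqref{eq:tight} and $\varepsilon>0$, we have $w\ne-x$. Hence $0<\varepsilon<s<1$ and $1<\beta<2$. Also $\ip yx=-s$ and $\ip yw=1-\varepsilon$. For small $\gamma\ge0$, let $C$ be the pentagon with vertices
$$0,\qquad x,\qquad w,\qquad p=x+3(w+\gamma x),\qquad Sp.$$
If $y$ lies in the span of $x$ and $w$, then \eqref{eq:tight} gives $y=w-\frac{\varepsilon}{1-s^2}(w+sx)$, whose coefficient of $x$ is negative. So $y\notin C$ in all cases.

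First take $\gamma=0$. At $z=x$, the scores of the five vertices, in the order listed, are
$$1+s,\qquad0,\qquad\beta+1+s,\qquad3\beta,\qquad\beta-2(1+s).$$
The unique maximizer is $p$, and its score exceeds $\varepsilon$. The line search ends at the interior point $z=x+\beta w$ of $[x,p]$. There $\ip{y-z}w=0$ and $\ip{y-z}x=-G$, where
$$G=1-s^2+s\varepsilon=\varepsilon+(1-s)\beta>\varepsilon.$$
The scores are now $G,\,0,\,G,\,0,\,-2G$. Furthermore $\ip{y-w}{w-z}=(\beta-1)\varepsilon>0$, so the point of $[z,w]$ nearest to $y$ is $w$.

Now take $\gamma>0$ small. All the strict inequalities above persist. The first line search gives $\ip{y-z}{w+\gamma x}=0$, so $\ip{y-z}w=-\gamma\ip{y-z}x>0$. This breaks the tie between $0$ and $w$ in favor of $w$, and the second move ends at $w$. Since $C$ lies in the cone generated by $x$ and $w$, Lemma~\ref{lem:orbit} shows that the procedure stops there. The assertion for $(Sy,w)$ follows by symmetry.
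\end{proof}

By GMRES \cite{SS} we mean the following rule for Step~1. For $j=1,2,\dots$, minimize $\|f(x_k)+V_kd\|$ over $d\in\operatorname{span}\{V_k^if(x_k):0\le i<j\}$, and accept the first $y_k=x_k+d$ that satisfies \eqref{eq:res}.

\begin{theorem}\label{th:real}
Fix $0<\theta\le1/6$, and let the projections in Step~2 be computed by CondG.
\begin{itemize}
\item[(a)] If $\rho_\Gamma(\theta,\eta,\kappa)>1$, then some problem in $\cP_\Gamma(\kappa)$, with $n=4$ and $C$ a pentagon, has a run of period two.
\item[(b)] For all sufficiently large $\kappa$, there are a linear problem in $\cP_\sm(\kappa)$, with $n=6$ and $C$ a pentagon, and a number
$$\eta_0=\frac{2(1-\theta)}{\kappa\sqrt{1+8\theta}}\bigl(1+O(\kappa^{-2})\bigr),$$
such that the method with GMRES in Step~1 has a run of period two for every $\eta\in[\eta_0,1)$.
\end{itemize}
In both cases $\bar x=0$, and $C$ and the run can be multiplied by any $\delta>0$ without changing $f$.
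\end{theorem}
\begin{proof}
(a) Let $(s,t)$ be a point of least norm $q$ in $\{(s,t)\in\R_+^2:\Psi_\theta(s,t)\ge1\}$, and let $h,\Delta$ be as in \eqref{eq:psi}. Since $\Psi_\theta(0,0)=\sqrt\theta<1<\rho_\Gamma$, we have $0<q<\eta\kappa$ and $s^2+h^2=1$. Since $h>t$, also $q<1$.

By continuity, $\Psi_\theta\le1$ on the quarter circle of radius $q$. For $\xi\in[0,q]$, write $H=\sqrt{1-\xi^2}$ and $T=\sqrt{q^2-\xi^2}$. The inequality $\Psi_\theta(\xi,T)\le1$ is equivalent to
$$F(\xi):=H(H-T)-\theta(1+2\xi+q^2)\ge0,$$
and $F(s)=0$. The derivative $F'(\xi)=\xi(H-T)^2/(HT)-2\theta$ is negative at $0$ and tends to $+\infty$ as $\xi\to q$. Hence $s,t>0$ and $s(h-t)^2=2\theta ht$. Multiplying by $h^2/\theta$ and using $h(h-t)=\Delta=\theta(1+2s+q^2)$, we get
\begin{equation}\label{eq:stat}
s\Delta(1+2s+q^2)=2h^2(h^2-\Delta).
\end{equation}

Suppose that $s\le\Delta$. Since $1-q^2=h^2-t^2\ge\Delta$, we have $1+2s+q^2\le2+\Delta$. Thus $\Delta\le(2+\Delta)/6$, that is, $\Delta\le2/5$, and so $h^2\ge21/25$. The left side of \eqref{eq:stat} is then at most $240/625$ and the right side is at least $462/625$, a contradiction. Therefore $s>\Delta$.

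The points \eqref{eq:xyw} now satisfy \eqref{eq:tight} and \eqref{eq:obtuse}. Choose $\kappa'\in(1,\kappa)$ with $q\le\eta\kappa'$, and construct $f$ and $S$ as in the proof of Theorem~\ref{th:ss}(b). With the pentagon of Lemma~\ref{lem:pent}, the sequence $x,w,x,w,\dots$ is a run.

(b) Keep $A$, $S$ and the form of $x$ and $w$ from \eqref{eq:ex}, but take
$$y=(-2(1-\theta),\,\omega u,\,\omega v)$$
for a small $\omega>0$, with $u,v>0$ to be determined. Put $e=(1-4\theta)(1+2\theta)$. Then \eqref{eq:tight} becomes
\begin{align*}
(1+\omega)u^2-(1-\omega)v^2&=e,\\
(1+\omega)u^2+(1-\omega)v^2-\theta(1-\omega)^2(u^2+v^2)&=e+9\theta.
\end{align*}
This linear system for $(u^2,v^2)$ is nonsingular at $\omega=0$, where it has the positive solution used in \eqref{eq:ex}. For small $\omega$ it therefore has a positive solution that depends smoothly on $\omega$. Condition \eqref{eq:obtuse} holds for small $\omega$, since at $\omega=0$ it reads $0<10\theta+8\theta^2<2+2\theta-4\theta^2$, which is true for $0<\theta\le1/6$.

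For large $\kappa$, the intermediate value theorem gives $\omega=O(\kappa^{-2})$ such that
\begin{equation}\label{eq:orth}
\ip{Ay}{A(y-x)}=6(1-\theta)-\kappa^2\omega(1-\omega)(u^2+v^2)=0.
\end{equation}
Then $\|Ay\|^2=4(1-\theta)^2+O(\kappa^{-2})$ and $\|Ax\|^2=\kappa^2(1+8\theta+O(\kappa^{-2}))$. So $\eta_0=\|Ay\|/\|Ax\|$ has the stated form.

We next prescribe the Krylov spaces, in the spirit of \cite{GPS}. Let $B=\operatorname{diag}(\beta R,1)$, where $\beta>0$ and the planar rotation $R$ are determined by
$$BAx=\frac{\kappa}{1-\omega}(x-y).$$
The third coordinates of the two sides agree automatically, and the first two give
$$\beta^2=\frac{\kappa^2\,[\,9(1-\omega)^{-2}+u^2\,]}{(1+2\theta)^2+\kappa^2u^2}.$$
As $\kappa\to\infty$, this tends to a finite limit greater than $1$. Hence $1\le\beta\le\kappa$ for large $\kappa$. The linear map $f(z,z')=(Bz',Az)$ on $\R^3\times\R^3$ then has condition number $\kappa$, and it commutes with $S\oplus S$.

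At $(x,0)$, the first Krylov space is spanned by $(0,Ax)$, and the second by $(0,Ax)$ and $(y-x,0)$. The step $d=(\xi(y-x),\xi'Ax)$ has residual
$$\bigl(\xi'BAx,\ \ Ax+\xi A(y-x)\bigr).$$
In the first space $\xi=0$, so the least relative residual is $1>\eta$. In the second, \eqref{eq:orth} shows that the unique minimizer is $(\xi,\xi')=(1,0)$, with relative residual $\eta_0\le\eta$. Thus GMRES returns $(y,0)$. By symmetry it returns $(Sy,0)$ at $(w,0)$. Lemma~\ref{lem:pent} completes the cycle.

The last assertion holds because $f$ is positively homogeneous and both inner procedures are invariant under scaling.
\end{proof}

\begin{remark}
The convergence radii in \cite{OF} and in Theorems~\ref{th:ss} and~\ref{th:sm} do not depend on $C$. Theorem~\ref{th:real} shows that no such radius exists beyond the stated thresholds, even for these inner solvers. In Theorems~\ref{th:ss} and~\ref{th:sm}, by contrast, a single set $C$ serves at all scales.
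\end{remark}

\section{Numerical comparison}\label{sec:num}
Table~\ref{tab} lists the values of $\eta\kappa$ below which local convergence is guaranteed. The last two rows are limits as $\kappa\to\infty$. The entries for $\cP_\Gamma$ and $\cP_L$ are the numerically evaluated minima of $\sqrt{s^2+t^2}$ and $(s^2+t^2)/t$, respectively, on the curve $\Psi_\theta(s,t)=1$. No proof depends on the table.

\begin{table}[h]
\centering
\caption{Thresholds for $\eta\kappa$, rounded to two decimals.}\label{tab}
\begin{tabular}{lccccc}
\hline
$\theta$ & $0$ & $0.1$ & $0.25$ & $0.5$ & $0.75$\\
\hline
Bound \eqref{eq:old} of \cite{OF} & 1.00 & 0.38 & 0.17 & -- & --\\
With the estimate of \cite{GGO} & 1.00 & 0.52 & 0.33 & 0.17 & 0.07\\
\hline
Exact for $\cP_\Gamma$ & 1.00 & 0.75 & 0.53 & 0.29 & 0.13\\
Exact for $\cP_L$ & 1.00 & 0.82 & 0.61 & 0.36 & 0.16\\
Exact for $\cP_\sm$ & 2.00 & 1.34 & 0.87 & 0.45 & 0.19\\
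\hline
\end{tabular}
\end{table}

At $\theta=0.1$, the bound of \cite{OF} on the forcing term can be almost doubled under the same hypotheses. For ill-conditioned smooth equations it can be multiplied by about $3.5$. By Theorem~\ref{th:real}, using CondG allows no further increase with a radius independent of $C$.

\section{Conclusions}\label{sec:conc}
We have determined the best local convergence factors of the inexact Newton-InexP method that can be stated in terms of $\theta$, $\eta$ and $\kappa$. The trade-off between the two tolerances observed in \cite{OF} is a property of the method, and its exact form differs between smooth and semismooth equations. Three questions remain open. Theorem~\ref{th:ss} does not decide convergence in the borderline case $\rho_*=1$. Our general examples use four variables, so the factors may be smaller in dimensions two and three. Finally, we do not know the exact thresholds for CondG when $\theta>1/6$, or when the convergence radius may depend on $C$.

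\begin{thebibliography}{99}
\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.
\bibitem{OF} F. R. de Oliveira and O. P. Ferreira, Inexact Newton method with feasible inexact projections for solving constrained smooth and nonsmooth equations, arXiv:1810.11640, 2018.
\bibitem{OFS} F. R. de Oliveira, O. P. Ferreira and G. N. Silva, Newton's method with feasible inexact projections for solving constrained generalized equations, \emph{Comput. Optim. Appl.} 72 (2019).
\bibitem{DES} R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982).
\bibitem{DT} Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, \emph{Math. Program.} 145 (2014).
\bibitem{GGO} D. S. Gon\c calves, M. L. N. Gon\c calves and F. R. Oliveira, Levenberg--Marquardt methods with inexact projections for constrained nonlinear systems, arXiv:1908.06118, 2019.
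\bibitem{GM} M. L. N. Gon\c calves and J. G. Melo, A Newton conditional gradient method for constrained nonlinear systems, arXiv:1608.06808, 2016.
\bibitem{GO} M. L. N. Gon\c calves and F. R. Oliveira, An inexact Newton-like conditional gradient method for constrained nonlinear systems, arXiv:1705.07684, 2017.
\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v s, Any nonincreasing convergence curve is possible for GMRES, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996).
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016).
\bibitem{MQ} J. M. Mart\'inez and L. Qi, Inexact Newton methods for solving nonsmooth equations, \emph{J. Comput. Appl. Math.} 60 (1995).
\bibitem{SS} Y. Saad and M. H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, \emph{SIAM J. Sci. Stat. Comput.} 7 (1986).
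\end{thebibliography}
\end{document}
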